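\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\He}{d_{\mathrm H}}
\newcommand{\SRV}{\mathrm{SARCV}}
\allowdisplaybreaks

\begin{document}

\title[Diffusivity estimation under unknown volatility]{Minimax estimation of the diffusivity under unknown operator-valued volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The semigroup-adjusted realised covariation of Benth, Schroers and Veraart recovers the volatility of a stochastic evolution equation whose semigroup is known. We study the converse problem for $dY_t=\theta AY_tdt+\sigma_tdW_t$, $Y_0=0$. The operator $A$ is known, and the scalar $\theta$ is to be estimated from $n$ equidistant functional observations on $[0,1]$. The stochastic volatility is only required to satisfy $Q\le\sigma_t\sigma_t^*\le\kappa Q$, for a given constant $\kappa$ and an arbitrary unknown injective trace-class operator $Q$. If $-A$ is positive and self-adjoint with eigenvalues $\lambda_k\sim ck^{2/d}$, we prove that the minimax rate is $n^{-\min\{(d+2)/4,\,1\}}$, whereas it is $n^{-(d+2)/4}$ when $Q$ is diagonal in the eigenbasis of $A$. The customary assumption of diagonal noise can thus be dropped without loss of rate if and only if $d\le2$. The rate is attained by minimising a whitened semigroup-adjusted realised covariation. The lower bound $1/n$ holds already for constant volatility and needs no growth rate for the eigenvalues.
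\end{abstract}

\maketitle

\section{Introduction}

A linear stochastic partial differential equation has two ingredients, a generator and a noise. Inference from one trajectory on a bounded time interval has developed along two lines, according to which of them is the target.

The first line concerns the generator. Huebner and Rozovskii \cite{HR} showed that the leading coefficient of a parabolic equation can be recovered in finite time. In their spectral approach, surveyed in \cite{Cia}, the Fourier modes are independent. Non-commuting operators are admitted in \cite{LR}. The method of local measurements \cite{AR,ACP,JR} admits noise operators with a local scaling limit, such as a multiplication operator times a power of the Laplacian. These works observe the equation continuously in time. For discrete observations see \cite{BT,Cho,HT}; in particular, Hildebrandt and Trabs \cite{HT} found the rate $n^{-3/4}$ for $n$ finely resolved snapshots of the one-dimensional heat equation driven by white noise of unknown level. Lower bounds under measurement errors are derived in \cite{PR}. Throughout this line, the spatial covariance of the noise is known or has a prescribed structure.

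The second line concerns the noise and leaves its spatial structure free. Benth, Schroers and Veraart \cite{BSV1} introduced the semigroup-adjusted realised covariation (SARCV) and proved that it converges to the integrated volatility operator. A central limit theorem followed in \cite{BSV2}, and jumps were added in \cite{Sch}. Petersson and Schroers \cite{PS} estimate the noise covariance of a parabolic equation without using the generator. In \cite[Section 4]{BSV1} the generator is listed among the quantities that have to be estimated in practice, and the difficulty is also met in empirical work \cite{KB}. It is therefore natural to ask how well the generator can be estimated when the noise is as unstructured as in this second line.

We answer this question for the leading coefficient. Let $A$ generate a strongly continuous semigroup $\mathcal S$ on a separable Hilbert space $H$, and let
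\begin{equation}\label{eq:model}
Y_t=\int_0^t\mathcal S(\theta(t-s))\sigma_s\,dW_s,\qquad t\in[0,1],
\end{equation}
be the mild solution of $dY_t=\theta AY_tdt+\sigma_tdW_t$ with $Y_0=0$. We observe $Y_{t_i}\in H$ at $t_i=i\Delta_n$, where $\Delta_n=1/n$. The operator $A$ is known, and $\theta$ lies in a given compact interval of $(0,\infty)$. The volatility is a nuisance parameter, subject to
\begin{equation}\label{eq:comp}
Q\le\sigma_t\sigma_t^*\le\kappa Q
\end{equation}
for a given $\kappa\ge1$ and some unknown injective trace-class operator $Q$. Neither the eigenvectors of $Q$ nor the decay of its eigenvalues are restricted further. The process $\sigma$ needs no regularity in time and may depend on $W$.

Suppose that $-A$ is positive and self-adjoint with eigenvalues $\lambda_k\sim ck^{2/d}$, as for the Dirichlet Laplacian on a bounded domain in $\R^d$. Our main result, Theorem \ref{T:main}, gives the minimax root mean squared error up to constants:
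\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
 & $d=1$ & $d=2$ & $d\ge3$\\\hline
$Q$ unknown, diagonal in the eigenbasis of $A$ & $n^{-3/4}$ & $n^{-1}$ & $n^{-(d+2)/4}$\\
$Q$ unknown and arbitrary & $n^{-3/4}$ & $n^{-1}$ & $n^{-1}$
\end{tabular}
\end{center}
In dimension one, the white-noise rate of \cite{HT} thus holds uniformly over all volatilities satisfying \eqref{eq:comp}. From dimension three on, an unknown spatial correlation costs a power of $n$, and the rate stops improving with the dimension. We are not aware of earlier rates, or lower bounds, that are specific to this class of noises.

The estimator is built from the SARCV at a trial value $\vartheta$,
\begin{equation}\label{eq:sarcv}
\SRV^n_t(\vartheta)=\sum_{i=1}^{\lfloor t/\Delta_n\rfloor}\big(Y_{t_i}-\mathcal S(\vartheta\Delta_n)Y_{t_{i-1}}\big)^{\otimes2}.
\end{equation}
We restrict it to $N$ modes that relax on the time scale $\Delta_n$, whiten it by an empirical covariance matrix, and minimise the trace. This is a form of feasible generalised least squares \cite{Zel}. The difficulty is that whitening by an arbitrary covariance destroys the self-adjointness of $A$. The resulting autoregression is only known to mix in $O(N)$ steps, and $N$ must be allowed to be proportional to $n$. We control it through determinants and traces, which depend on the spectrum alone. The argument also covers non-self-adjoint generators with suitable finite-dimensional quotients (Theorem \ref{T:upper}).

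The lower bound $1/n$ has to hide a change of $\theta$ in infinitely many modes at once. Each mode filters the noise differently, so no invariance reduces the problem. We construct a prior on $Q$ whose factor loadings have a Wishart stochastic volatility, with the logarithm of the eigenvalue playing the role of time. Changing $\theta$ by $\delta$ then amounts to a smooth deformation of these loadings, at a squared Hellinger cost of order $n^2\delta^2$, however many modes there are.

Section \ref{S:prelim} collects notation and three lemmas. Section \ref{S:main} contains the assumptions, the main results and a localised version. Section \ref{S:appl} treats particular semigroups and volatility models, shows that \eqref{eq:comp} cannot simply be omitted, and returns to volatility estimation. The proofs are in Section \ref{S:proofs}, and Section \ref{S:disc} discusses the scope of the results. The three lemmas are proved in the Appendix.

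\section{Notation and preliminary results}\label{S:prelim}

The space $H$ is real and separable, and $W$ is a cylindrical Wiener process on $H$, defined on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\PP)$ with the usual conditions; see \cite{DPZ}. The volatility $\sigma$ is predictable with values in the Hilbert--Schmidt operators on $H$, and $\Sigma_t=\sigma_t\sigma_t^*$. We write $\|\cdot\|_\op$, $\|\cdot\|_\HS$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms, $|\cdot|$ for the Euclidean norm, and $h^{\otimes2}=\langle h,\cdot\rangle h$. Symmetric operators are ordered as quadratic forms. The letters $K$ and $c$ denote positive constants that may change from line to line.

The first lemma limits the non-normality of a dissipative matrix with given spectrum.

\begin{lemma}\label{L:diss}
Let $\mathcal K$ be a compact subset of the open left half-plane. Let $G$ be a real $N\times N$ matrix with $G+G^\top\le0$ and spectrum in $\mathcal K$. Then, with constants depending only on $\mathcal K$,
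\[
\|G\|_\op\le KN,\qquad\|e^{tG}\|_\op\le\min\{1,K^Ne^{-ct}\},\quad t\ge0.
\]
\end{lemma}

The second lemma compares stochastic volatility with constant volatility.

\begin{lemma}\label{L:comp}
Let $M$ be a continuous $\R^N$-valued martingale for a filtration $(\mathcal G_t)$. Assume that $d\langle M\rangle_t=\Gamma_tdt$ with $q\le\Gamma_t\le\kappa q$ for a deterministic matrix $q\ge0$. Let $g:[s,t]\to\R^{k\times N}$ be $\mathcal G_s$-measurable with bounded paths, and put
\[
Z=\int_s^tg_u\,dM_u,\qquad R=\int_s^tg_uqg_u^\top du,\qquad\alpha=\frac1{2\kappa}.
\]
Then the following hold for every $\mathcal G_s$-measurable vector $x$.
\begin{itemize}
\item[(i)] $\EE[e^{-|x+Z|^2}\mid\mathcal G_s]\le\det(I+R)^{-\alpha}$.
\item[(ii)] $\EE[e^{\langle x,Z\rangle}\mid\mathcal G_s]\le e^{\kappa x^\top Rx/2}$.
\item[(iii)] $\EE[e^{|Z|^2}\mid\mathcal G_s]\le e^{2\kappa\Tr R}$ if $4\kappa\|R\|_\op\le1$.
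\item[(iv)] $\EE[|Z|^4\mid\mathcal G_s]\le64\kappa^2(\Tr R)^2$.
\end{itemize}
\end{lemma}

We call $R$ the \emph{reference covariance} of $Z$. It is the covariance that $Z$ would have if $\Gamma_t\equiv q$.

For probability measures let $\He^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is at most $2$ and at most the Kullback--Leibler divergence. It is jointly convex, does not increase under Markov kernels, and is subadditive over countable products. The total variation distance lies between $\He^2/2$ and $\He$. See \cite[Chapter 2]{Tsy} for background.

The third lemma supplies the prior for the lower bound. Its constant does not depend on $J$.

\begin{lemma}\label{L:wishart}
Let $r\ge2$, and let $l_1,\dots,l_J>0$ have sum at most $2$. There are random positive definite $r\times r$ matrices $\Psi_1,\dots,\Psi_J$ with $\EE\Psi_j=I$ and the following property. For deterministic $r\times r$ matrices $T_1,\dots,T_J$, put $T_0=0$ and $\widetilde\Psi_j=(I+T_j)\Psi_j(I+T_j)^\top$. Then, with a universal constant $K$,
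\[
\He^2\big(\mathrm{Law}(\Psi_1,\dots,\Psi_J),\mathrm{Law}(\widetilde\Psi_1,\dots,\widetilde\Psi_J)\big)\le Kr\sum_{j=1}^J\frac{\|T_j-T_{j-1}\|_\HS^2}{l_j}.
\]
\end{lemma}

Finally, let $Z$ be an $n\times2n$ matrix with independent standard normal entries, and let $Z^+=Z^\top(ZZ^\top)^{-1}$. For each fixed $k$ and all large $n$,
\begin{equation}\label{eq:gauss}
\EE\|Z\|_\op^k\le K_kn^{k/2},\qquad\EE\|Z\|_\HS^k\le K_kn^k,\qquad\EE\|Z^+\|_\op^k\le K_kn^{-k/2}.
\end{equation}
The first two bounds are classical. The third follows from the tail bound $\PP(\|Z^+\|_\op\ge t)\le\big(e\sqrt{2n}/((n+1)t)\big)^{n+1}$, valid for $n\ge2$; see \cite{CD} and \cite[Appendix A]{HMT}.

\section{The minimax rate}\label{S:main}

We fix $\Theta=[\theta_-,\theta_+]$ with $0<\theta_-<\theta_+<\infty$, and consider \eqref{eq:model} with $\theta\in\Theta$.

\subsection{Technical assumptions}

\begin{assumption}\label{A:vol}
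There is a deterministic, positive, injective trace-class operator $Q$ such that $Q\le\Sigma_t\le\kappa Q$ holds $\PP\otimes dt$-almost everywhere.
\end{assumption}

Let $\mathcal V_\kappa$ be the class of all volatilities, on any filtered probability space, that satisfy Assumption \ref{A:vol} for some $Q$. The class $\mathcal V_1$ corresponds to Ornstein--Uhlenbeck processes with an arbitrary injective noise covariance.

\begin{assumption}\label{A:weyl}
The operator $A$ is self-adjoint and has an orthonormal eigenbasis $(e_k)_{k\ge1}$ with $Ae_k=-\lambda_ke_k$ and $\lambda_k>0$. For some real $d>0$, the sequence $\lambda_kk^{-2/d}$ has a limit in $(0,\infty)$.
\end{assumption}

Under Assumption \ref{A:weyl}, let $\mathcal V_\kappa^{\mathrm{diag}}$ be the subclass of $\mathcal V_\kappa$ for which $Q$ can be taken diagonal in the basis $(e_k)$.

The upper bound needs less than Assumption \ref{A:weyl}. Fix a compact subset $\mathcal K$ of the open left half-plane.

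\begin{assumption}\label{A:modes}
For the given $n$, there are a bounded linear surjection $\Pi:H\to\R^N$ and a real matrix $G$ with spectrum in $\mathcal K$ such that
\[
\Pi\mathcal S(t\Delta_n)=e^{tG}\Pi,\qquad t\ge0.
\]
\end{assumption}

Complex eigenvalues and Jordan blocks are allowed. Under Assumption \ref{A:weyl} we take $\mathcal K=[-2,-1]$ and let $\Pi$ consist of $N$ of the coordinates $\langle\cdot,e_k\rangle$ with $k$ in
\begin{equation}\label{eq:window}
I_n=\{k:n\le\lambda_k\le2n\}.
\end{equation}
This set has cardinality $|I_n|\asymp n^{d/2}$.

\subsection{The main result}

For a class $\mathcal V$ of volatilities, define
\[
\mathcal R_n(\mathcal V)=\inf_{\tilde\theta}\ \sup_{\theta\in\Theta,\ \sigma\in\mathcal V}\EE\big[(\tilde\theta-\theta)^2\big]^{1/2},
\]
where the infimum is over all measurable functions of $Y_{t_1},\dots,Y_{t_n}$.

\begin{theorem}\label{T:main}
Let Assumption \ref{A:weyl} hold and let $\kappa\ge1$. As $n\to\infty$,
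\[
\mathcal R_n(\mathcal V_\kappa)\asymp n^{-\min\{(d+2)/4,\,1\}},\qquad\mathcal R_n(\mathcal V_\kappa^{\mathrm{diag}})\asymp n^{-(d+2)/4}.
\]
The implied constants depend only on $A$, $\Theta$ and $\kappa$.
\end{theorem}

Theorem \ref{T:main} rests on two more general statements. Under Assumption \ref{A:modes}, put $m=\lfloor n/4\rfloor$ and
\[
\widehat C=\sum_{i=m+1}^{2m}(\Pi Y_{t_i})(\Pi Y_{t_i})^\top.
\]
Let $\hat\theta_n$ be the smallest minimiser over $\Theta$ of
\begin{equation}\label{eq:contrast}
\vartheta\mapsto\Tr\Big(\widehat C^{-1}\,\Pi\big[\SRV^n_1(\vartheta)-\SRV^n_{t_{3m}}(\vartheta)\big]\Pi^*\Big),
\end{equation}
with $\hat\theta_n=\theta_-$ if $\widehat C$ is singular. The second quarter of the sample provides the weight, and the last quarter provides the contrast.

\begin{theorem}\label{T:upper}
There are $c_0,K>0$, depending only on $\Theta$, $\kappa$ and $\mathcal K$, with the following property. If Assumptions \ref{A:vol} and \ref{A:modes} hold and $1\le N\le c_0n$, then for all $\theta\in\Theta$
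\[
\EE\big[(\hat\theta_n-\theta)^4\big]^{1/4}\le\frac K{\sqrt{nN}}.
\]
The injectivity of $Q$ may be replaced by the weaker condition that the matrix $\int_0^\infty e^{sG}\Pi Q\Pi^*e^{sG^\top}ds$ is invertible.
\end{theorem}

Thus $N\le c_0n$ arbitrarily correlated modes are worth as much as $N$ independent ones, up to a constant. The next theorem shows that, for self-adjoint generators, further modes cannot improve the worst-case rate.

\begin{theorem}\label{T:lower}
There are $c>0$ and $n_0$, depending only on $\Theta$, with the following property. If $A$ is self-adjoint and has an orthonormal eigenbasis with eigenvalues $-\lambda_k$, where $0<\lambda_k\to\infty$, then
\[
\mathcal R_n(\mathcal V_1)\ge c/n,\qquad n\ge n_0.
\]
\end{theorem}

\begin{remark}\label{R:smooth}
Smoothness of the noise does not remove this barrier. For any positive weights $\pi_k$, the bound remains true if $Q$ is required to satisfy $\sum_k\pi_k\langle Qe_k,e_k\rangle<\infty$.
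\end{remark}

\subsection{Extension by localisation}

If $N=o(n)$, then $\kappa$ need not be known and may be random. We can also add a drift and an initial value that lie in the range of the noise.

\begin{theorem}\label{T:loc}
Let Assumption \ref{A:modes} hold for all large $n$, with a fixed $\mathcal K$ and $1\le N=N_n=o(n)$. Let $Q$ be positive, injective and of trace class. Suppose that $\varkappa^{-1}Q\le\Sigma_t\le\varkappa Q$ holds $\PP\otimes dt$-almost everywhere for a finite random variable $\varkappa\ge1$. Replace \eqref{eq:model} by
\[
Y_t=\mathcal S(\theta t)h+\int_0^t\mathcal S(\theta(t-s))\sigma_s\,(b_s\,ds+dW_s),
\]
where $h\in Q^{1/2}(H)$ and $b$ is predictable with $\int_0^1\|b_s\|^2ds<\infty$ almost surely. Then $\hat\theta_n-\theta=O_\PP((nN_n)^{-1/2})$.
\end{theorem}

Under Assumption \ref{A:weyl} with $d<2$, this applies to the estimator that uses all modes in $I_n$ and gives the rate $n^{-(d+2)/4}$.

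\section{Applications}\label{S:appl}

\subsection{Semigroups}

\subsubsection{The heat equation}
By Weyl's law, the Dirichlet Laplacian on a bounded smooth domain in $\R^d$ satisfies Assumption \ref{A:weyl}. This gives the table in the introduction. For the spectral power $A=-(-\Delta)^\gamma$, the exponent $d$ becomes $d/\gamma$. Dropping the assumption of diagonal noise is then free precisely when the dimension does not exceed the order $2\gamma$ of the operator.

\subsubsection{Noise of finite rank}
Let $A$ be the Dirichlet Laplacian on $(0,1)$, whose eigenvalues are simple. The matrix in Theorem \ref{T:upper} is invertible as soon as $\langle Qe_k,e_k\rangle>0$ for all $k$. Indeed, a vector $u$ in its kernel satisfies $\sum_ku_ke^{-s\lambda_k}Q^{1/2}e_k=0$ for all $s\ge0$, so that $u_kQ^{1/2}e_k=0$ for each $k$. Under \eqref{eq:comp}, the rate $n^{-3/4}$ is therefore attained even if the equation is driven by a single Brownian motion that excites every mode.

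\subsubsection{A transport equation}
On $L^2(\R_+)$ let $\mathcal S(t)f(x)=f(x-t)\mathbf 1_{\{x>t\}}$, so that $\theta$ is a velocity. Choose distinct $\mu_1,\dots,\mu_N\in[1,2]$ and let $(\Pi f)_k=\int_0^\infty e^{-n\mu_kx}f(x)dx$. Assumption \ref{A:modes} holds for every $N$, with $G=-\operatorname{diag}(\mu_k)$. Theorem \ref{T:upper} yields $\mathcal R_n(\mathcal V_\kappa)=O(1/n)$. We do not claim that this is optimal.

\subsection{Stochastic volatility models}

Assumption \ref{A:vol} holds if $\sigma_t=Q^{1/2}\varsigma_t$ with $\varsigma$ predictable and $I\le\varsigma_t\varsigma_t^*\le\kappa I$. The process $\varsigma$ may jump, be rough, or depend on the past of $Y$, and the eigenvectors of $\Sigma_t$ may move.

For an exponential model similar to that of \cite[Section 4.2]{BSV1}, suppose that $Q^{1/2}(H)$ is a Sobolev space on a bounded smooth domain, of an order that makes it a Banach algebra. Let $\sigma_tf=e^{Z_t}Q^{1/2}f$, where $Z$ is adapted with continuous paths in this algebra. Multiplication by $e^{\pm Z_t}$ is bounded on $Q^{1/2}(H)$, uniformly in $t$ along each path. Hence the condition on the volatility in Theorem \ref{T:loc} holds.

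Volatility estimation in \cite{BSV1} works under H\"older and moment conditions. For the converse problem such conditions do not suffice, even together with injectivity.

\begin{proposition}\label{P:nec}
Under Assumption \ref{A:weyl}, there is a deterministic volatility $\sigma$ that is Lipschitz in the Hilbert--Schmidt norm, with every $\sigma_t$ injective and diagonal, for which the laws of $(Y_t)_{t\in[0,1]}$, $\theta\in\Theta$, are mutually equivalent. No consistent estimator of $\theta$ exists in this model, even if $\sigma$ is known.
\end{proposition}

\subsection{Realised covariation with an estimated semigroup}

The rate in Theorem \ref{T:main} is always faster than $n^{-1/2}$, which has the following consequence.

\begin{corollary}\label{C:plug}
Let Assumptions \ref{A:vol} and \ref{A:weyl} hold, and compute $\hat\theta_n$ from $\min\{|I_n|,\lfloor c_0n\rfloor\}$ modes in $I_n$. Then
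\[
\sup_{t\in[0,1]}\big\|\SRV^n_t(\hat\theta_n)-\SRV^n_t(\theta)\big\|_1=O_\PP\big(n^{-\min\{(d+2)/4,\,1\}}\big)=o_\PP(n^{-1/2}).
\]
\end{corollary}

Whenever a limit theorem holds for $\sqrt n\,(\SRV^n_t(\theta)-\int_0^t\Sigma_sds)$ in this setting, it therefore also holds with $\hat\theta_n$ in place of $\theta$.

\section{Proofs}\label{S:proofs}

\subsection{Proofs of the results in Section \ref{S:main}}

\subsubsection{Reduction to a contraction}

In the proof of the upper bound, $K$ and $c$ depend only on $\Theta$, $\kappa$ and $\mathcal K$. They do not depend on $c_0\le1$, which will be decreased finitely many times. Since $n\ge1/c_0$, we may assume that $n$ is large.

Put $X_t=\Pi Y_{t/n}$ and $\mathcal G_t=\mathcal F_{t/n}$ for $t\in[0,n]$. Then
\[
X_t=\int_0^te^{\theta(t-s)G}dM_s,\qquad M_t=\int_0^{t/n}\Pi\sigma_s\,dW_s,
\]
and $M$ is as in Lemma \ref{L:comp}, with $q=n^{-1}\Pi Q\Pi^*$. The contrast \eqref{eq:contrast} is unchanged if $(\Pi,G)$ is replaced by $(T\Pi,TGT^{-1})$ for an invertible matrix $T$. We may therefore assume that
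\begin{equation}\label{eq:norm}
\int_0^\infty e^{\theta sG}q\,e^{\theta sG^\top}ds=I.
\end{equation}
This is the only place where the injectivity of $Q$, or its substitute in Theorem \ref{T:upper}, is used. From \eqref{eq:norm} we get $\theta(G+G^\top)=-q$, so Lemma \ref{L:diss} applies. Write
\[
B_\vartheta=e^{\vartheta G},\qquad B=B_\theta,\qquad V_j=I-B^j(B^j)^\top,\qquad V=V_1.
\]
By \eqref{eq:norm}, $X_{i+j}-B^jX_i$ has reference covariance $V_j$. The contrast equals
\[
\sum_{i=3m+1}^n|\widehat C^{-1/2}(X_i-B_\vartheta X_{i-1})|^2.
\]
Set $\alpha=1/(2\kappa)$, $p=\lceil32\kappa\rceil$ and $\ell=\lfloor n/(10p)\rfloor\le m$. If $N\le c_0n$ with $c_0$ small, Lemma \ref{L:diss} gives
\begin{equation}\label{eq:mix}
\ell\ge1,\qquad\|B^\ell\|_\op\le\tfrac12,\qquad\|G\|_\op\le K\sqrt{nN}.
\end{equation}
In particular, $\frac34I\le V_j\le I$ for $j\ge\ell$.

\subsubsection{The empirical weight}

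We do not show that $\widehat C/m$ is close to the identity. An upper bound on its trace and a lower bound by the one-step covariance $V$ will be enough.

\begin{proposition}\label{P:weight}
If $N\le c_0n$ with $c_0$ small enough, then $\widehat C$ is almost surely invertible. Moreover, with probability at least $1-2e^{-n}$,
\begin{equation}\label{eq:weight}
\Tr\widehat C\le KnN\qquad\text{and}\qquad\widehat C\ge cnV.
\end{equation}
\end{proposition}

The proof integrates over directions instead of using a net, in the spirit of \cite{Oli}.

\begin{proof}
\emph{Step 1: the trace.} Let $\zeta_1,\dots,\zeta_m$ be independent $N(0,V)$ vectors, and let $\eta_i=\sum_{j\le i}B^{i-j}\zeta_j$. Denote the covariance of $(\eta_1,\dots,\eta_m)$ by $R_\eta$, and put $\mathbf Bx=(Bx,\dots,B^mx)$. The vector $(X_{m+1},\dots,X_{2m})$ is a stochastic integral as in Lemma \ref{L:comp}, with reference covariance
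\[
R=R_\eta+\mathbf BV_m\mathbf B^\top\le R_\eta+\mathbf B\mathbf B^\top.
\]
The right side is the covariance of $m$ consecutive values of the stationary autoregression. Its spectral density, for the uniform probability measure on $|z|=1$, is
\[
F(z)=(I-zB)^{-1}V(I-\bar zB^\top)^{-1}=(I-zB)^{-1}+(I-\bar zB^\top)^{-1}-I,
\]
where we used $V=I-BB^\top$. The eigenvalues of $B$ have modulus at most $1-c$. The last expression therefore gives
\begin{equation}\label{eq:trF}
\Tr F(z)\le K_1N,\qquad|z|=1,
\end{equation}
for a constant $K_1\ge1$. Hence $\|R\|_\op\le K_1N$, while $\Tr R\le mN$. Lemma \ref{L:comp}(iii) yields $\EE\exp(\Tr\widehat C/(4\kappa K_1N))\le e^n$. So $\Tr\widehat C\le8\kappa K_1nN$ with probability at least $1-e^{-n}$.

\emph{Step 2: a periodic process.} Put $\tilde X_0=(I-B^m)^{-1}\eta_m$ and $\tilde X_i=B^i\tilde X_0+\eta_i$. Then $\tilde X_m=\tilde X_0$, so $\tilde X$ is the unique solution of $\tilde X_i=B\tilde X_{i-1}+\zeta_i$ on $\mathbb Z/m\mathbb Z$, and it is stationary there. As $\|B^m\|_\op\le\frac12$, its marginal covariance
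\[
\bar F=(I-B^m)^{-1}V_m\big((I-B^m)^{-1}\big)^\top
\]
satisfies $\frac13I\le\bar F\le4I$. The covariance $\tilde R$ of $(\tilde X_1,\dots,\tilde X_m)$ thus obeys
\[
\tilde R\le2R_\eta+8\mathbf B\mathbf B^\top\le11R.
\]
Let $F_1,\dots,F_m$ be the real parts of $F$ at the $m$-th roots of unity. They are positive semidefinite. The discrete Fourier transform shows that $\sum_lF_l=m\bar F$, and that for $u\in\R^N$ the covariance of $(u^\top\tilde X_i)_{i\le m}$ has the eigenvalues $u^\top F_lu$.

Let $R_u$ be the reference covariance of $(u^\top X_{m+i})_{i\le m}$. We have shown that
\[
\det(I+R_u)\ge\prod_{l=1}^m(1+u^\top F_lu/11).
\]
We also have $\det(I+R_u)\ge(1+u^\top Vu)^m$. Indeed, this determinant is the product of the successive prediction variances of the Gaussian reference sequence plus independent standard white noise, and each of them is at least $1+u^\top Vu$. With $\beta=\alpha/2$, Lemma \ref{L:comp}(i) now gives
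\begin{equation}\label{eq:laplace}
\EE e^{-u^\top\widehat Cu}\le(1+u^\top Vu)^{-\beta m}\phi(u),\qquad\phi(u)=\prod_{l=1}^m(1+u^\top F_lu/11)^{-\beta}.
\end{equation}

\emph{Step 3: the integral of $\phi$.} Let $\gamma_1,\dots,\gamma_m$ be independent Gamma variables with shape $\beta$ and scale $1$. Since $(1+x)^{-\beta}=\EE e^{-\gamma_lx}$,
\[
\int_{\R^N}\phi(u)\,du=(11\pi)^{N/2}\,\EE\det\Big(\sum_l\gamma_lF_l\Big)^{-1/2}.
\]
Put $P_l=(m\bar F)^{-1/2}F_l(m\bar F)^{-1/2}$ and $\tau_l=\Tr P_l$. Then $\sum_lP_l=I$ and $\sum_l\tau_l=N$. By \eqref{eq:trF}, $\tau_l\le3K_1N/m\le\beta$ if $c_0$ is small. We use Ball's determinant inequality \cite{Bal},
\[
\det\Big(\sum_l\gamma_lP_l\Big)\ge\prod_l\gamma_l^{\tau_l}.
\]
To see it, take an orthonormal eigenbasis $(v_j)$ of the sum. Bound each eigenvalue $\sum_l\gamma_l\,v_j^\top P_lv_j$ from below by the corresponding weighted geometric mean, and multiply over $j$. By Jensen's inequality,
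\[
\EE\gamma_l^{-\tau_l/2}\le\big(\EE\gamma_l^{-\beta/2}\big)^{\tau_l/\beta}\le K^{\tau_l}.
\]
Since $\det(m\bar F)\ge(m/3)^N$, we conclude that $\int\phi\le(K/n)^{N/2}$. By \eqref{eq:laplace}, $\int e^{-u^\top\widehat Cu}du$ is almost surely finite, so $\widehat C$ is invertible.

\emph{Step 4: conclusion.} Let $y>0$. By \eqref{eq:laplace} and Markov's inequality, with probability at least $1-e^{-n}$,
\[
\int_{\{u^\top Vu>y\}}e^{-u^\top\widehat Cu}du\le e^n(1+y)^{-\beta m}(K/n)^{N/2}.
\]
On the event of Step 1 we have $\det\widehat C\le(Kn)^N$. On the intersection of the two events, the law $N(0,(2\widehat C)^{-1})$ therefore gives the set $\{u^\top Vu>y\}$ mass at most $K^Ne^n(1+y)^{-\beta m}$. Choose the constant $y$ so large that this is at most $e^{-n}$.

Under this law, $u^\top Vu$ stochastically dominates $\lambda\chi_1^2/2$, where $\lambda=\|\widehat C^{-1/2}V\widehat C^{-1/2}\|_\op$. For large $n$ we have $\PP(\chi_1^2>n)>e^{-n}$. Hence $\lambda\le2y/n$, which is the second bound in \eqref{eq:weight}.
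\end{proof}

\subsubsection{The weighted contrast}

The next proposition uses \eqref{eq:norm} and \eqref{eq:mix}, but no other restriction on $N$.

\begin{proposition}\label{P:wls}
Assume \eqref{eq:norm} and \eqref{eq:mix}. Let $w$ be a symmetric $\mathcal G_{2m}$-measurable matrix, and let $\tilde\theta$ be the smallest minimiser over $\Theta$ of $\sum_{i=3m+1}^n|w(X_i-B_\vartheta X_{i-1})|^2$. On the event
\begin{equation}\label{eq:good}
wVw\le I,\qquad|\det w|\ge c^N,\qquad|B^mX_{2m}|\le1,
\end{equation}
we have $\PP(\sqrt{nN}\,|\tilde\theta-\theta|\ge x\mid\mathcal G_{2m})\le Kx^{-5}$ for all $x>0$.
\end{proposition}

We follow the scheme of Ibragimov and Has'minskii \cite{IH}, but measure distances by the signal itself, which can be much larger than its guaranteed minimum. Step 2 is a block small-ball argument of the kind used in \cite{Sim}.

\begin{proof}
We work on \eqref{eq:good} and write $\tilde\EE$ for the expectation given $\mathcal G_{2m}$. Put
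\[
D(\vartheta)=w(B_\vartheta-B),\qquad\rho(\vartheta)=\sqrt n\,\|D(\vartheta)\|_\HS,\qquad s(\vartheta)=\sqrt n\,\|D'(\vartheta)\|_\HS.
\]

\emph{Step 1: the curve $D$.} For $z\in\mathcal K$ we have
\[
|e^{\vartheta z}-e^{\theta z}|\ge|e^{\vartheta\operatorname{Re}z}-e^{\theta\operatorname{Re}z}|\ge c|\vartheta-\theta|.
\]
The arithmetic--geometric mean inequality for the squared singular values gives
\begin{equation}\label{eq:signal}
\rho(\vartheta)\ge\sqrt{nN}\,|\det D(\vartheta)|^{1/N}\ge c\sqrt{nN}\,|\vartheta-\theta|.
\end{equation}
Next we claim that
\begin{equation}\label{eq:length}
\int_{\{\vartheta\in\Theta:\,\rho(\vartheta)\le x\}}s(\vartheta)\,d\vartheta\le Kx^2,\qquad x\ge1.
\end{equation}
Consider an interval in $\Theta$ with left end point $a$ and length at most $1/(4\|G\|_\op)$. On it, $D'(\vartheta)=D'(a)e^{(\vartheta-a)G}$, so $\|D'(\vartheta)-D'(a)\|_\HS\le\frac14\|D'(a)\|_\HS$. For $\vartheta_1\le\vartheta_2$ in this interval, it follows that
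\[
\int_{\vartheta_1}^{\vartheta_2}s\le\tfrac54(\vartheta_2-\vartheta_1)s(a)\le\tfrac53\sqrt n\,\|D(\vartheta_2)-D(\vartheta_1)\|_\HS\le\tfrac53\big(\rho(\vartheta_1)+\rho(\vartheta_2)\big).
\]
The interval thus contributes at most $\frac{10}3x$ to \eqref{eq:length}. By \eqref{eq:signal} and \eqref{eq:mix}, at most $Kx$ such intervals cover $\{\rho\le x\}$. This proves the claim.

\emph{Step 2: the quadratic term.} Let $\mathcal D(\vartheta)=\sum_{i=3m}^{n-1}|D(\vartheta)X_i|^2$ and $\eta=1/(16\kappa)$. Take $j\in\{3m+2k\ell:0\le k<p\}$, so that $j+2\ell\le n$. For $j+\ell\le i<j+2\ell$, the vector $D(X_i-B^{i-j}X_j)$ has a reference covariance with trace at least $\frac34\|D\|_\HS^2$. Convexity, Lemma \ref{L:comp}(i) and the inequality $\det(I+R)\ge1+\Tr R$ give
\[
\EE\Big[\exp\Big(-2\eta\sum_{i=j+\ell}^{j+2\ell-1}|DX_i|^2\Big)\Bigm|\mathcal G_j\Big]\le\frac1\ell\sum_{i=j+\ell}^{j+2\ell-1}\EE\big[e^{-2\eta\ell|DX_i|^2}\mid\mathcal G_j\big]\le(1+c\rho^2)^{-\alpha}.
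\]
We condition successively on the $p$ blocks. Since $\alpha p\ge16$,
\begin{equation}\label{eq:small}
\tilde\EE e^{-2\eta\mathcal D}\le K(1+\rho)^{-32}.
\end{equation}

\emph{Step 3: the exponentiated contrast.} Let $\xi_i=X_i-BX_{i-1}$, and define
\[
\mathcal M(\vartheta)=\sum_{i=3m+1}^n\langle w\xi_i,D(\vartheta)X_{i-1}\rangle,\qquad\Lambda=\exp\big(\eta(2\mathcal M-\mathcal D)\big).
\]
The contrast at $\theta$ minus the contrast at $\vartheta$ equals $2\mathcal M(\vartheta)-\mathcal D(\vartheta)$. Hence $\Lambda(\tilde\theta)\ge1$. Because $wVw\le I$ and $32\kappa\eta^2=2\eta$, successive use of Lemma \ref{L:comp}(ii) gives $\tilde\EE e^{8\eta\mathcal M-2\eta\mathcal D}\le1$. By the Cauchy--Schwarz inequality and \eqref{eq:small},
\[
\tilde\EE\Lambda^2\le\big(\tilde\EE e^{8\eta\mathcal M-2\eta\mathcal D}\big)^{1/2}\big(\tilde\EE e^{-2\eta\mathcal D}\big)^{1/2}\le K(1+\rho)^{-16}.
\]
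For $i\ge3m$ and any $\mathcal G_{2m}$-measurable matrix $T$, Lemma \ref{L:comp}(iv) and the last condition in \eqref{eq:good} give $\tilde\EE|TX_i|^4\le K\|T\|_\HS^4$. Orthogonality of martingale differences then yields $\tilde\EE(\mathcal M')^2\le Ks^2$. The Minkowski and H\"older inequalities yield $\tilde\EE(\mathcal D')^2\le K\rho^2s^2$. Since $\Lambda'=\eta\Lambda(2\mathcal M'-\mathcal D')$, we obtain
\[
\tilde\EE\Lambda\le K(1+\rho)^{-8},\qquad\tilde\EE|\Lambda'|\le Ks\,(1+\rho)^{-7}.
\]

\emph{Step 4: conclusion.} Let $\vartheta_x=\theta+x/\sqrt{nN}$. We may assume that $\vartheta_x\le\theta_+$, and that $cx\ge1$ for the constant $c$ in \eqref{eq:signal}. If $\tilde\theta\ge\vartheta_x$, then $\Lambda(\vartheta_x)+\int_{\vartheta_x}^{\theta_+}|\Lambda'|\ge1$. On $[\vartheta_x,\theta_+]$ we have $\rho\ge cx$. Split this interval into the sets $\{2^kcx\le\rho<2^{k+1}cx\}$ and use \eqref{eq:length}. This gives
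\[
\PP(\tilde\theta\ge\vartheta_x\mid\mathcal G_{2m})\le Kx^{-8}+K\sum_{k\ge0}(2^kx)^{-7}(2^kx)^2\le Kx^{-5}.
\]
The left tail is bounded in the same way.
\end{proof}

\subsubsection{Proof of Theorem \ref{T:upper}}

Let $w=\sqrt{cn}\,\widehat C^{-1/2}$, with $c$ from \eqref{eq:weight}. Then $\tilde\theta=\hat\theta_n$. On the event \eqref{eq:weight} we have $wVw\le I$, and $\det\widehat C\le(Kn)^N$ gives the second condition in \eqref{eq:good}. Moreover $|X_{2m}|^2\le\Tr\widehat C$, so Lemma \ref{L:diss} gives
\[
|B^mX_{2m}|\le K^Ne^{-cm}\sqrt{KnN}\le1
\]
if $c_0$ is small. Integrating the tail bound of Proposition \ref{P:wls}, we find
\[
\EE(\hat\theta_n-\theta)^4\le K(nN)^{-2}+2\theta_+^4e^{-n}\le K(nN)^{-2}.\qquad\qed
\]

\subsubsection{Proof of Theorem \ref{T:lower}}

Here the constants depend only on $\Theta$. Let $\theta=\theta_-$ and $\theta'=\theta+\delta\in\Theta$ with $\delta>0$. For each of these two values we construct a prior on injective trace-class operators $Q$, and take $\sigma\equiv Q^{1/2}$. Let $P_\theta$ and $P_{\theta'}$ be the resulting mixture laws of the data. We shall prove that
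\begin{equation}\label{eq:goal}
\He^2(P_\theta,P_{\theta'})\le Kn^2\delta^2.
\end{equation}
The usual reduction to testing gives
\begin{equation}\label{eq:lecam}
\mathcal R_n(\mathcal V_1)^2\ge\tfrac18\delta^2\big(1-\He(P_\theta,P_{\theta'})\big),
\end{equation}
so the theorem follows on taking $\delta=c/n$.

Put $\mu_k=\lambda_k/n$ and $x_k=(\langle Y_{t_i},e_k\rangle)_{i\le n}\in\R^n$. Let $L$ be the $n\times n$ matrix with ones directly below the diagonal and zeros elsewhere. Under the parameter $\vartheta$, and given $Q$, we have $x_k=(I-e^{-\vartheta\mu_k}L)^{-1}\epsilon_k$. The innovations $\epsilon_{k,i}$ are centred, jointly Gaussian and independent over $i$, with
\begin{equation}\label{eq:innov}
\operatorname{Cov}(\epsilon_{k,i},\epsilon_{l,i})=\frac{\langle Qe_k,e_l\rangle}n\int_0^1e^{-\vartheta(\mu_k+\mu_l)u}du.
\end{equation}
Our $Q$ will be block diagonal with respect to the finite sets
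\[
\mathcal I_b=\{k:2^b\le\mu_k<2^{b+1}\},\qquad b\in\mathbb Z.
\]
In Steps 1--4 we fix a non-empty block, let $\mu$ range over $[2^b,2^{b+1}]$, and write $\psi=2^{-|b|}$ and $\partial=\mu\,\frac{d}{d\mu}$.

\emph{Step 1: coupling the innovations.} We define functions $g_{\vartheta,\mu}\in L^2(0,2)$ and numbers $\omega_\vartheta$. If $b<0$, let
\[
g_{\vartheta,\mu}(u)=e^{-\vartheta\mu u}\mathbf 1_{(0,1)}(u),\qquad\omega_\vartheta=n.
\]
If $b\ge0$, let $\varphi_\vartheta$ be the piecewise linear function that takes the values $0,\theta_-/2,\vartheta$ at $0,1,2$, and let
\[
g_{\vartheta,\mu}(u)=\sqrt{2^b\varphi_\vartheta'(u)}\,e^{-\mu\varphi_\vartheta(u)},\qquad\omega_\vartheta=2^bn\vartheta.
\]
In both cases
\begin{equation}\label{eq:gram}
\langle g_{\vartheta,\mu},g_{\vartheta,\tilde\mu}\rangle=\frac{\omega_\vartheta}n\int_0^1e^{-\vartheta(\mu+\tilde\mu)u}du.
\end{equation}
Moreover, in the norm of $L^2(0,2)$,
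\begin{equation}\label{eq:g}
\begin{gathered}
c\le\|g_{\vartheta,\mu}\|\le K,\qquad\|\partial g_{\vartheta,\mu}\|\le K,\\
\|g_{\theta',\mu}-g_{\theta,\mu}\|+\|\partial(g_{\theta',\mu}-g_{\theta,\mu})\|\le K\delta\sqrt\psi.
\end{gathered}
\end{equation}
The first line follows by direct integration. For the second, consider the $\vartheta$-derivatives of $g$ and $\partial g$. If $b<0$, they are bounded by $K\mu$. If $b\ge0$, they vanish on $(0,1)$ and are bounded by $K\mu^{5/2}e^{-\theta_-\mu/2}$ on $(1,2)$.

Let $r=2n$, and let $\mathbf W$ be an $n\times r$ matrix of independent Brownian motions. Put $Z_\vartheta(\mu)=\int_0^2g_{\vartheta,\mu}\,d\mathbf W$. Every linear combination of such matrices has independent, identically distributed centred Gaussian entries. Thus \eqref{eq:gauss} applies to it after scaling.

\emph{Step 2: the prior.} Let $\mu_{(1)}<\dots<\mu_{(J)}$ be the distinct values of $\mu_k$ for $k\in\mathcal I_b$. Put $l_1=1$ and $l_j=\log(\mu_{(j)}/\mu_{(j-1)})$ for $j\ge2$. Take $\Psi_1,\dots,\Psi_J$ from Lemma \ref{L:wishart}. Given these matrices, draw independent vectors $v_k\sim N(0,\Psi_j)$, where $j$ is determined by $\mu_k=\mu_{(j)}$. All of this is independent of $\mathbf W$. Under $\vartheta\in\{\theta,\theta'\}$, set provisionally
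\[
\langle Qe_k,e_l\rangle=\omega_\vartheta\,v_k^\top v_l,\qquad k,l\in\mathcal I_b.
\]
By \eqref{eq:innov} and \eqref{eq:gram}, the mixture law $P^b_\vartheta$ of $(x_k)_{k\in\mathcal I_b}$ is the law of
\begin{equation}\label{eq:data}
\big((I-e^{-\vartheta\mu_k}L)^{-1}Z_\vartheta(\mu_k)v_k\big)_{k\in\mathcal I_b}.
\end{equation}

\emph{Step 3: moving the parameter into the loadings.} Write $a=e^{-\theta\mu}$ and $a'=e^{-\theta'\mu}$. As functions of $\mu$, define
\begin{align*}
U&=(I-aL)(I-a'L)^{-1}-I=(a'-a)\sum_{j\ge0}(a')^jL^{j+1},\\
\Xi&=UZ_{\theta'}+Z_{\theta'}-Z_\theta,\qquad T=Z_\theta^+\,\Xi.
\end{align*}
Almost surely $Z_\theta Z_\theta^+=I$ at the finitely many points $\mu_{(j)}$. There we have $Z_\theta(I+T)=(I+U)Z_{\theta'}$, that is,
\[
(I-a'L)^{-1}Z_{\theta'}=(I-aL)^{-1}Z_\theta\,(I+T).
\]
So \eqref{eq:data} under $\theta'$ equals \eqref{eq:data} under $\theta$, with $v_k$ replaced by $(I+T(\mu_k))v_k$.

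Condition on $\mathbf W$ and put $T_j=T(\mu_{(j)})$. The two conditional laws of the data are the images of the laws of $(\Psi_j)_j$ and $(\widetilde\Psi_j)_j$ under the same Markov kernel. Convexity and Lemma \ref{L:wishart} give
\begin{equation}\label{eq:block}
\He^2(P_\theta^b,P_{\theta'}^b)\le Kn\sum_{j=1}^J\frac{\EE\|T_j-T_{j-1}\|_\HS^2}{l_j},\qquad T_0=0.
\end{equation}

\emph{Step 4: the size of $T$.} We have
\[
|a'-a|+|\partial(a'-a)|\le K\delta\mu(1+\mu)e^{-\theta_-\mu},\qquad(a')^j+|\partial(a')^j|\le2e^{-j\theta_-\mu/2}.
\]
The powers of $L$ are orthogonal in the Hilbert--Schmidt inner product, and their squared norms are at most $n$. Therefore
\[
\|U\|_\HS^2+\|\partial U\|_\HS^2\le Kn\delta^2\mu(1+\mu)^3e^{-2\theta_-\mu}\le Kn\delta^2\psi.
\]
Let $\mu,\tilde\mu\in[2^b,2^{b+1}]$ and $l=|\log(\mu/\tilde\mu)|$. The last bound, \eqref{eq:g} and \eqref{eq:gauss} give
\[
\big(\EE\|\Xi(\mu)\|_\HS^4\big)^{1/4}\le Kn\delta\sqrt\psi,\qquad\big(\EE\|\Xi(\mu)-\Xi(\tilde\mu)\|_\HS^4\big)^{1/4}\le Kn\delta\sqrt\psi\,l.
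\]
For $Z=Z_\theta(\mu)$ and $\tilde Z=Z_\theta(\tilde\mu)$, we have the identity
\[
Z^+-\tilde Z^+=\big[(Z-\tilde Z)^\top+\tilde Z^+(\tilde Z\tilde Z^\top-ZZ^\top)\big](ZZ^\top)^{-1}.
\]
It implies
\[
\|Z^+-\tilde Z^+\|_\op\le\|Z-\tilde Z\|_\op\|Z^+\|_\op^2\Big(1+\|\tilde Z^+\|_\op\big(\|Z\|_\op+\|\tilde Z\|_\op\big)\Big).
\]
By H\"older's inequality, \eqref{eq:g} and \eqref{eq:gauss}, for $n\ge n_0$,
\[
\big(\EE\|Z^+\|_\op^4\big)^{1/4}\le Kn^{-1/2},\qquad\big(\EE\|Z^+-\tilde Z^+\|_\op^4\big)^{1/4}\le Kn^{-1/2}\,l.
\]
Combining these estimates, we obtain $\EE\|T_j-T_{j-1}\|_\HS^2\le Kn\delta^2\psi\,l_j^2$ for all $j\ge1$. Since $\sum_jl_j\le2$, inequality \eqref{eq:block} becomes
\begin{equation}\label{eq:block2}
\He^2(P_\theta^b,P_{\theta'}^b)\le Kn^2\delta^2\,2^{-|b|}.
\end{equation}

\emph{Step 5: assembling the blocks.} To make the block of $Q$ injective, add $\tau_b^2I$ to it. This adds to the data $\tau_b$ times an independent Gaussian vector. The laws $P_\vartheta^b$ are mixtures of non-degenerate Gaussian laws, as one sees by conditioning on $\mathbf W$ and $(\Psi_j)_j$. They therefore have Lebesgue densities, and the perturbed laws converge to them in total variation as $\tau_b\to0$. Choose $\tau_b>0$ so small that \eqref{eq:block2} persists with $2K$ in place of $K$.

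Next multiply the block by a deterministic number $\varepsilon_b>0$, the same under $\theta$ and $\theta'$. This rescales the data and leaves the Hellinger distance unchanged. As $\EE|v_k|^2=r$, we can choose $\varepsilon_b$ so that, under both priors,
\[
\EE\sum_{k\in\mathcal I_b}(1+\pi_k)\langle Qe_k,e_k\rangle\le2^{-|b|},
\]
where $(\pi_k)$ is any given positive sequence.

Finally, take the blocks independent. Then $Q$ is almost surely injective and of trace class, and it satisfies the condition of Remark \ref{R:smooth}. The law $P_\vartheta$ is the product of the block laws. Summing \eqref{eq:block2} over $b\in\mathbb Z$ proves \eqref{eq:goal}, and with it Theorem \ref{T:lower} and Remark \ref{R:smooth}.\qed

\subsubsection{Proof of Theorem \ref{T:main}}

\emph{Upper bound for $\mathcal V_\kappa$.} Apply Theorem \ref{T:upper} to $N=\min\{|I_n|,\lfloor c_0n\rfloor\}$ modes from \eqref{eq:window}. Then $nN\asymp n^{\min\{1+d/2,\,2\}}$.

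\emph{Upper bound for $\mathcal V_\kappa^{\mathrm{diag}}$.} Use all $N=|I_n|$ modes, and replace $\widehat C$ in \eqref{eq:contrast} by its diagonal. The normalisation \eqref{eq:norm} is now achieved by a diagonal matrix, which leaves this estimator unchanged. The matrices $G$, $B$ and $V$ are diagonal, with $\|G\|_\op\le2$ and $\|B\|_\op\le e^{-\theta_-}$. So \eqref{eq:mix} holds for large $n$.

Apply Proposition \ref{P:weight} to each coordinate separately. With probability at least $1-2Ne^{-n}$, we have $cnV_{kk}\le\widehat C_{kk}\le Kn$ for all $k$. On this event, $w=\operatorname{diag}\big((cn/\widehat C_{kk})^{1/2}\big)$ satisfies \eqref{eq:good} for large $n$, because $N$ is polynomial in $n$. Proposition \ref{P:wls} gives a mean squared error of order $1/(nN)\asymp n^{-1-d/2}$.

\emph{Lower bounds.} Under $\vartheta\in\{\theta,\theta'\}$, with $\theta'=\theta+\delta$, choose the diagonal $Q$ for which the innovations in \eqref{eq:innov} have variance $2^{-k}$ in mode $k$. It is injective, and it is of trace class because $\lambda_k$ grows polynomially. The modes are independent Gaussian autoregressions started at zero. The Kullback--Leibler divergence between the two laws is therefore at most
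\[
\frac n2\sum_k\frac{(e^{-\theta\mu_k}-e^{-\theta'\mu_k})^2}{1-e^{-2\theta\mu_k}}\le Kn\delta^2\sum_ke^{-\theta_-\lambda_k/n}\le K\delta^2n^{1+d/2}.
\]
Taking $\delta=cn^{-(d+2)/4}$ and arguing as in \eqref{eq:lecam}, we get $\mathcal R_n(\mathcal V_1^{\mathrm{diag}})\ge cn^{-(d+2)/4}$. Both classes in the theorem contain $\mathcal V_1^{\mathrm{diag}}$. Since $\mathcal V_\kappa\supset\mathcal V_1$, Theorem \ref{T:lower} also gives $\mathcal R_n(\mathcal V_\kappa)\ge c/n$.\qed

\subsubsection{Proof of Theorem \ref{T:loc}}

First let $b=0$ and let Assumption \ref{A:vol} hold. Write $h=Q^{1/2}f$. In the normalisation \eqref{eq:norm},
\[
|\Pi h|^2\le n\|q\|_\op\|f\|^2\le KnN\|f\|^2.
\]
The initial value adds $B^i\Pi h$ to $X_i$. By Lemma \ref{L:diss}, this term has norm at most $1$ for all $i\ge m$ once $n$ is large. It therefore changes only the constant in the bound on $\Tr\widehat C$. The rest of the proof of Proposition \ref{P:weight} is unaffected, since Lemma \ref{L:comp}(i) permits a shift. Proposition \ref{P:wls} is conditional on $\mathcal G_{2m}$ and is unaffected too. Hence the bound of Theorem \ref{T:upper} holds for large $n$.

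In the general case, fix $j\in\mathbb N$. Let $\sigma^{(j)}_t=\sigma_t$ when $j^{-1}Q\le\Sigma_t\le jQ$, and $\sigma_t^{(j)}=Q^{1/2}$ otherwise. Let $b_t^{(j)}=b_t\mathbf 1\{\int_0^t\|b_s\|^2ds\le j\}$. These processes are predictable, and $\sigma^{(j)}\in\mathcal V_{j^2}$. Denote the estimator in the modified model by $\hat\theta_n^{(j)}$.

By Girsanov's theorem, the drift disappears under an equivalent measure that does not depend on $n$. Since $N_n=o(n)$, the first part shows that $\sqrt{nN_n}(\hat\theta^{(j)}_n-\theta)$ is tight under that measure, and hence under $\PP$. By the local property of stochastic integrals, $\hat\theta_n^{(j)}=\hat\theta_n$ almost surely on $\{\varkappa\le j,\ \int_0^1\|b_s\|^2ds\le j\}$. The probability of this event tends to one as $j\to\infty$.\qed

\subsection{Proofs of the results in Section \ref{S:appl}}

\subsubsection{Proof of Proposition \ref{P:nec}}

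Let $\gamma_k=2^k\lambda_k^2$ and $\sigma_te_k=s_k(t)e_k$, where
\[
s_k(t)=2^{-k}(1+\gamma_k)^{-1}e^{\gamma_k(t-1)}.
\]
Both $s_k$ and $s_k'$ are bounded by $2^{-k}$, so $\sigma$ is Lipschitz in the Hilbert--Schmidt norm. The modes $y_k=\langle Y,e_k\rangle$ are independent, and
\[
\EE y_k(t)^2\le\int_0^ts_k(u)^2du\le\frac{s_k(t)^2}{2\gamma_k}.
\]
By Girsanov's theorem, applied to each mode, the Kullback--Leibler divergence between the laws under any $\theta$ and $\theta'$ is
\[
\frac{(\theta-\theta')^2}2\sum_k\lambda_k^2\int_0^1\frac{\EE y_k(t)^2}{s_k(t)^2}dt\le\frac{(\theta-\theta')^2}4.
\]
It is finite in both directions, so the laws are equivalent. A sequence of statistics cannot converge in probability to different constants under equivalent laws.\qed

\subsubsection{Proof of Corollary \ref{C:plug}}

Put $u_i=Y_{t_i}-\mathcal S(\theta\Delta_n)Y_{t_{i-1}}$ and $v_i=(\mathcal S(\theta\Delta_n)-\mathcal S(\hat\theta_n\Delta_n))Y_{t_{i-1}}$. The quantity to be bounded is at most $\sum_i(2\|u_i\|\|v_i\|+\|v_i\|^2)$. The It\^o isometry gives $\EE\sum_i\|u_i\|^2\le\kappa\Tr Q$. With $\mu_k=\lambda_k/n$, we also have
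\[
\sum_i\|v_i\|^2\le(\hat\theta_n-\theta)^2\sum_{i,k}\mu_k^2e^{-2\theta_-\mu_k}\langle Y_{t_{i-1}},e_k\rangle^2.
\]
Since $\EE\langle Y_t,e_k\rangle^2\le\kappa\langle Qe_k,e_k\rangle/(2\theta\lambda_k)$, the double sum has mean at most
\[
K\sum_k\mu_ke^{-2\theta_-\mu_k}\langle Qe_k,e_k\rangle\le K\Tr Q.
\]
The claim follows from the Cauchy--Schwarz inequality and Theorem \ref{T:upper}.\qed

\section{Discussion and outlook}\label{S:disc}

The rates in Theorem \ref{T:main} measure the price of not knowing the noise. If $\Sigma\equiv Q$ is diagonal and known, one snapshot determines $\theta$: the averages of the independent variables $2\lambda_k\langle Y_1,e_k\rangle^2/\langle Qe_k,e_k\rangle$ converge to $1/\theta$. If the eigenvalues of $Q$ are unknown, only the temporal correlations are informative, and these are carried by about $n^{d/2}$ modes. If its eigenvectors are unknown as well, only about $n$ of those modes count in the worst case. Passing further to a stochastic volatility that satisfies \eqref{eq:comp} changes the constants but not the rate.

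The lower bound also delimits what can be expected of spectral, local or variation-based estimators computed from $n$ equidistant snapshots. In the setting of Theorem \ref{T:lower}, any uniform rate faster than $1/n$ must rely on a structural assumption about the spatial correlation. By Remark \ref{R:smooth}, qualitative smoothness is not such an assumption.

Several restrictions remain. The parameter is scalar, $A$ is known, and the upper bound uses exact observations of the chosen modes. The lower bounds apply a fortiori to any data derived from the snapshots, such as local averages. For $d\ge2$, our rate-optimal choice of $N$ uses a bound on $\kappa$. We have not determined sharp constants or a limit distribution. Finally, Assumption \ref{A:modes} does not cover the left shift of the forward curve models in \cite{BSV1}, and our method does not cover a spatially varying diffusivity, whose eigenvectors depend on the unknown parameter. Rates that are uniform over the noise in these two cases are not addressed here.

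\appendix

\section{Proofs of the technical lemmas}

\begin{proof}[Proof of Lemma \ref{L:diss}]
Since $G+G^\top$ is negative semidefinite, $\|G+G^\top\|_\HS\le2|\Tr G|\le KN$. Also $|\Tr G^2|\le KN$. Hence
\[
\|G\|_\HS^2=\tfrac12\|G+G^\top\|_\HS^2-\Tr G^2\le KN^2.
\]
By dissipativity, $e^{tG}$ and $J=(I-G)^{-1}$ are contractions. Fix a contour in the open left half-plane that surrounds $\mathcal K$ without meeting it. For $z$ on this contour,
\[
(z-G)^{-1}=T_z^{-1}J,\qquad T_z=I+(z-1)J.
\]
We have $\|T_z\|_\op\le K$. The eigenvalues of $T_z$ are $(z-g)/(1-g)$, where $g$ runs through the eigenvalues of $G$, and they have modulus at least $c$. Thus
\[
\|T_z^{-1}\|_\op\le\|T_z\|_\op^{N-1}/|\det T_z|\le K^N.
\]
Cauchy's integral formula gives $\|e^{tG}\|_\op\le K^Ne^{-ct}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:comp}]
Write $\gamma_u=g_uqg_u^\top$ and $\tilde\gamma_u=g_u\Gamma_ug_u^\top$, so that $\gamma\le\tilde\gamma\le\kappa\gamma$. Put
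\[
y_u=x+\int_s^ug\,dM,\qquad\Phi_u=\Big(I+2\kappa\int_u^t\gamma_v\,dv\Big)^{-1},\qquad f_u=(\det\Phi_u)^\alpha e^{-y_u^\top\Phi_uy_u}.
\]
We have $\Phi'=2\kappa\Phi\gamma\Phi$ and $2\kappa\alpha=1$. By It\^o's formula, the drift of $f$ is
\[
f\,\big[\Tr\big(\Phi(\gamma-\tilde\gamma)\big)+2y^\top\Phi(\tilde\gamma-\kappa\gamma)\Phi y\big]\le0.
\]
So $f$ is a bounded supermartingale. Now $f_t=e^{-|x+Z|^2}$ and $f_s\le\det(I+R)^{-\alpha}$, which proves (i).

Part (ii) follows because the stochastic exponential of $\int x^\top g\,dM$ is a supermartingale, and the bracket of this integral is at most $\kappa x^\top Rx$. For (iii), let $\zeta$ be an independent standard Gaussian vector. By (ii),
\[
\EE[e^{|Z|^2}\mid\mathcal G_s]=\EE[e^{\sqrt2\langle\zeta,Z\rangle}\mid\mathcal G_s]\le\EE[e^{\kappa\zeta^\top R\zeta}\mid\mathcal G_s]=\det(I-2\kappa R)^{-1/2}\le e^{2\kappa\Tr R}.
\]
Part (iv) is trivial where $R=0$. Elsewhere, apply (iii) to $Z/\sqrt{4\kappa\Tr R}$ and use $a^2\le2e^a$ for $a\ge0$.
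\end{proof}

\begin{proof}[Proof of Lemma \ref{L:wishart}]
We use a Wishart Markov chain, of the type known as a multivariate volatility model \cite{PG}. Standard properties of the Wishart law $W_r(\nu,S)$ can be found in \cite{Mui}. Let $\nu_j=\lceil4(r+1)/l_j\rceil$ and $\Psi_0=I$. Given the past, let $\Psi_j\sim W_r(\nu_j,\Psi_{j-1}/\nu_j)$. Then $\EE\Psi_j=I$, and the law of $\Psi_j$ is invariant under orthogonal conjugation.

\emph{Conditioning of the chain.} For $\Psi\sim W_r(\nu,S)$ with $\nu>r+1$, one has $\EE\Psi^{-1}=S^{-1}/(\nu-r-1)$. Tilting the density by $e^{-t\Tr\Psi}$ replaces $S^{-1}$ by $S^{-1}+2tI$. Hence
\[
\EE\big[e^{-t\Tr\Psi}\Tr\Psi^{-1}\big]=\det(I+2tS)^{-\nu/2}\,\frac{\Tr S^{-1}+2rt}{\nu-r-1}.
\]
Differentiating at $t=0$ gives
\[
\EE[\Tr\Psi\,\Tr\Psi^{-1}]=\frac{\nu\Tr S\,\Tr S^{-1}-2r}{\nu-r-1}.
\]
Since $\sum_j(r+1)/\nu_j\le\frac12$, induction yields
\[
\EE[\Tr\Psi_j\,\Tr\Psi_j^{-1}]\le r^2\prod_{i\le j}\Big(1-\frac{r+1}{\nu_i}\Big)^{-1}\le2r^2.
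\]
In law, $\Psi_j=\sum_a\omega_ao_ao_a^\top$, where $(o_a)$ is a uniformly distributed orthonormal basis independent of the eigenvalues $(\omega_a)$. For a deterministic matrix $P$,
\[
\Tr(P^\top\Psi_j^{-1}P\Psi_j)=\sum_{a,b}\frac{\omega_b}{\omega_a}(o_a^\top Po_b)^2.
\]
The terms with $a=b$ sum to at most $\|P\|_\HS^2$. For $a\ne b$, exchangeability gives $\EE(o_a^\top Po_b)^2\le\|P\|_\HS^2/(r(r-1))$. Therefore
\begin{equation}\label{eq:cond}
\EE\Tr(P^\top\Psi_j^{-1}P\Psi_j)\le5\|P\|_\HS^2,\qquad j\ge0.
\end{equation}

\emph{The divergence.} Let $\mathcal E=\sum_j\|T_j-T_{j-1}\|_\HS^2/l_j$. Since $\He^2\le2$, we may assume $\mathcal E\le1/200$. The Cauchy--Schwarz inequality then gives $\|T_j\|_\HS\le\sqrt{2\mathcal E}\le1/10$. Define $P_j$ by $I+P_j=(I+T_{j-1})(I+T_j)^{-1}$. Then
\[
\|P_j\|_\HS\le2\|T_j-T_{j-1}\|_\HS\le2/5.
\]
The sequence $(\widetilde\Psi_j)$ is a Markov chain started at $I$. Its $j$-th transition from a state $\Psi$ is Wishart with $\nu_j$ degrees of freedom and scale matrix $(I+P_j)^{-1}\Psi(I+P_j^\top)^{-1}/\nu_j$. The Kullback--Leibler divergence of the original transition from this one is
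\[
\frac{\nu_j}2\Big[\Tr(P_j^\top\Psi^{-1}P_j\Psi)+2\Tr P_j-2\log\det(I+P_j)\Big].
\]
The power series of the logarithm gives
\[
\Tr P_j-\log\det(I+P_j)\le\sum_{k\ge2}\frac{|\Tr P_j^k|}k\le\|P_j\|_\HS^2.
\]
By the chain rule and \eqref{eq:cond}, the divergence between the laws of the two chains is at most $\frac72\sum_j\nu_j\|P_j\|_\HS^2\le Kr\mathcal E$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACP} R. Altmeyer, I. Cialenco and G. Pasemann, Parameter estimation for semilinear SPDEs from local measurements, \emph{Bernoulli} 29 (2023).

\bibitem{AR} R. Altmeyer and M. Rei\ss, Nonparametric estimation for linear SPDEs from local measurements, \emph{Ann. Appl. Probab.} 31 (2021).

\bibitem{Bal} K. Ball, Volumes of sections of cubes and related problems, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1376, Springer, 1989.

\bibitem{BSV1} F. E. Benth, D. Schroers and A. E. D. Veraart, A weak law of large numbers for realised covariation in a Hilbert space setting, \emph{Stochastic Process. Appl.} 145 (2022), 241--268. Section numbers refer to the November 2020 version, arXiv:2011.13030.

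\bibitem{BSV2} F. E. Benth, D. Schroers and A. E. D. Veraart, A feasible central limit theorem for realised covariation of SPDEs in the context of functional data, \emph{Ann. Appl. Probab.} 34 (2024).

\bibitem{BT} M. Bibinger and M. Trabs, Volatility estimation for stochastic PDEs using high-frequency observations, \emph{Stochastic Process. Appl.} 130 (2020).

\bibitem{CD} Z. Chen and J. J. Dongarra, Condition numbers of Gaussian random matrices, \emph{SIAM J. Matrix Anal. Appl.} 27 (2005).

\bibitem{Cho} C. Chong, High-frequency analysis of parabolic stochastic PDEs, \emph{Ann. Statist.} 48 (2020).

\bibitem{Cia} I. Cialenco, Statistical inference for SPDEs: an overview, \emph{Stat. Inference Stoch. Process.} 21 (2018).

\bibitem{DPZ} G. Da Prato and J. Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, 2nd ed., Cambridge University Press, 2014.

\bibitem{HMT} N. Halko, P.-G. Martinsson and J. A. Tropp, Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions, \emph{SIAM Rev.} 53 (2011).

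\bibitem{HT} F. Hildebrandt and M. Trabs, Parameter estimation for SPDEs based on discrete observations in time and space, \emph{Electron. J. Stat.} 15 (2021).

\bibitem{HR} M. Huebner and B. L. Rozovskii, On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's, \emph{Probab. Theory Related Fields} 103 (1995).

\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii, \emph{Statistical Estimation: Asymptotic Theory}, Springer, 1981.

\bibitem{JR} J. Jan\'ak and M. Rei\ss, Parameter estimation for the stochastic heat equation with multiplicative noise from local measurements, \emph{Stochastic Process. Appl.} 175 (2024).

\bibitem{KB} T. K. Kloster and F. E. Benth, The fine structure of electricity price volatility, arXiv:2605.13320 (2026).

\bibitem{LR} S. V. Lototsky and B. L. Rozovskii, Spectral asymptotics of some functionals arising in statistical inference for SPDEs, \emph{Stochastic Process. Appl.} 79 (1999), 69--94.

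\bibitem{Mui} R. J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}, Wiley, 1982.

\bibitem{Oli} R. I. Oliveira, The lower tail of random quadratic forms with applications to ordinary least squares, \emph{Probab. Theory Related Fields} 166 (2016).

\bibitem{PR} G. Pasemann and M. Rei\ss, Information bounds for inference in stochastic evolution equations observed under noise, arXiv:2505.14051 (2025).

\bibitem{PS} A. Petersson and D. Schroers, Nonparametric inference for noise covariance kernels in parabolic SPDEs using space-time infill-asymptotics, arXiv:2508.20947 (2025).

\bibitem{PG} A. Philipov and M. E. Glickman, Multivariate stochastic volatility via Wishart processes, \emph{J. Bus. Econom. Statist.} 24 (2006).

\bibitem{Sch} D. Schroers, Robust functional data analysis for stochastic evolution equations in infinite dimensions, arXiv:2401.16286 (2024).

\bibitem{Sim} M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht, Learning without mixing: towards a sharp analysis of linear system identification, \emph{Proceedings of the 31st Conference on Learning Theory}, 2018.

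\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

\bibitem{Zel} A. Zellner, An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias, \emph{J. Amer. Statist. Assoc.} 57 (1962).

\end{thebibliography}

\end{document}
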